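# Annealed Direct Policy Iteration with Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance bound of direct policy iteration with demonstrations (DPID) need not vanish as the data grow, even when the policy space contains an optimal policy. It retains either the suboptimality of the expert or the error made in representing greedy policies. We show that halving the weight of the demonstrations at each iteration removes both terms, under two conditions. The sampling distributions must cover the states reached after any transition, with a coefficient $\Gamma$ that includes the horizon, and the expert must be accurate on the scale $1/\Gamma$.

Consider two actions, a policy space of VC-dimension $h$ containing an optimal policy, and $N_E$ demonstrations from an expert that errs on a fraction $\kappa$ of the states. Let $\omega=\tilde O(\kappa+h/N_E)$. If $\Gamma\omega\le 1/12$, logarithmically many classification problems with $N$ rollouts each give loss $\tilde O(\Gamma Q_{\max}\sqrt{\omega h/N})$. This is minimax optimal up to logarithms. For larger $\Gamma\omega$, a lookahead variant costs a factor $\exp(\tilde O(\Gamma\omega))$ in rollouts, and learners that cannot restart from visited states need $\exp(\tilde\Omega(\min\{h,\Gamma\omega\}))$ rollouts. Under the original coverage assumption alone, the algorithm attains the guarantees of both pure imitation and pure policy iteration, without tuning.

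## 1 Introduction

We study how far a learner can improve on an imperfect expert when it has a policy space $\Pi$, a fixed set of demonstrations, and rollouts in an unknown Markov decision process (MDP). Our starting point is DPID [Chemali and Lazaric, 2015], which repeatedly minimizes a rollout-based classification loss plus $\alpha$ times an imitation loss. Its main theorem bounds the performance loss by the smallest of three terms. One contains the suboptimality of the expert. The other two contain the error with which $\Pi$ represents the greedy policies of the iterates, multiplied by $(1-\gamma)^{-2}$. None of them has to vanish when $\Pi$ contains an optimal policy. Chemali and Lazaric suggest varying $\alpha$ across iterations as future work.

**Related work.** Greedy approximation errors also appear in the analyses of direct policy iteration (DPI) [Lazaric et al., 2010], its fast-rate refinement [Farahmand et al., 2015], and conservative and non-stationary schemes [Kakade and Langford, 2002; Bagnell et al., 2003; Scherrer, 2014].

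Recent work shows that they are hard to remove. Krishnamurthy et al. [2025] prove that agnostic policy learning from a reset distribution is exponentially hard. They obtain a polynomial bound for Block MDPs when visited states can also be revisited. Li [2026] studies horizon $H$ with an optimal policy in $\Pi$ and transition densities bounded w.r.t. the reset distributions. The sample complexity is then $\exp(\Theta(\sqrt H))$, with a lower bound for proper deterministic learners. These results use no demonstrations.

With demonstrations, sharp analyses of behavior cloning [Foster et al., 2024] compare the learner to the expert. Tiapkin et al. [2024] obtain a sample complexity inversely proportional to the number of demonstrations, for tabular and linear MDPs and a nearly optimal expert. Rajeswaran et al. [2018] decay the weight of demonstrations geometrically as a heuristic, and Cheng et al. [2018] analyze a switch from imitation to policy gradient.

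In this paper we analyze geometric decay within DPID (Sect. 3). Under a uniform coverage condition, a classification step contracts the error as long as it stays close to a good policy. A sufficiently accurate expert keeps it there while the bias toward the expert fades. The resulting bound contains neither the greedy error nor an additive term for the expert's suboptimality (Sect. 4). We then treat less accurate experts and prove lower bounds (Sect. 5).

## 2 Preliminaries

The MDP has state space $\mathcal X$, actions $\{0,1\}$ (as in the analysis of DPID), kernel $p$, rewards $|r|\le R_{\max}$, and discount $\gamma\in[0,1)$. Let $Q_{\max}=R_{\max}/(1-\gamma)$. A policy $\pi$ has kernel $P^\pi$ and value functions $V^\pi,Q^\pi$. For an optimal policy $\pi^*$ we write $P^*,V^*,Q^*$. Performance is measured under a distribution $\eta$ by
$$\mathrm{Loss}(\pi)=\|V^*-V^\pi\|_{1,\eta}.$$
The space $\Pi$ consists of deterministic policies, has VC-dimension $h\ge1$, and satisfies the usual measurability conditions.

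A *rollout* is one trajectory from a fresh state, drawn from a sampling distribution $\rho$ or from $\eta$. The *demonstrations* are $N_E$ i.i.d. pairs $(x,y)$ with $x\sim\mu$ and $\mathbb P(y\ne\xi(x)\mid x)\le(1-b)/2$. Here $\xi$ is an arbitrary deterministic expert and $b\in(0,1]$. The setting of DPID is $b=1$.

We use the losses
$$\mathcal L^{RL}_{\pi'}(\pi)=\int\Big[\max_aQ^{\pi'}(x,a)-Q^{\pi'}(x,\pi(x))\Big]\rho(dx),\qquad \mathcal L^E(\pi)=\mu(\pi\ne\xi),$$
and two measures of approximation,
$$d_{\mathcal G}=\sup_{\pi'\in\Pi}\inf_{\pi\in\Pi}\mathcal L^{RL}_{\pi'}(\pi),\qquad G(\pi)=\mathcal L^{RL}_{\pi^*}(\pi).$$
The inherent greedy error $d_{\mathcal G}$ concerns the greedy policies of all members of $\Pi$. In contrast, $\inf_\Pi G=0$ as soon as $\pi^*\in\Pi$.

## 3 Annealed Direct Policy Iteration with Demonstrations

A *trial* is a rollout stopped at an independent time $\tau$ with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$. It is declared a success with probability $(1+r(x_\tau,a_\tau)/R_{\max})/2$. A strategy with expected return $v$ therefore succeeds with probability $(1+v/Q_{\max})/2$.

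At iteration $k$, an *RL example* $(x,y)$ is generated as follows. Draw $x\sim\rho$ and a uniform action $a$, and run a trial that plays $a$ and then follows $\pi_k$. Set $y=a$ on success and $y=1-a$ on failure. Then
$$\mathbb P(y=1\mid x)-\mathbb P(y=0\mid x)=\frac{Q^{\pi_k}(x,1)-Q^{\pi_k}(x,0)}{2Q_{\max}}.\tag{1}$$

**Definition 1.** The empirical RL loss $\widehat{\mathcal L}^{RL}_k(\pi)$ is $2Q_{\max}$ times the fraction of the RL examples of iteration $k$ that $\pi$ misclassifies. The empirical expert loss $\widehat{\mathcal L}^E(\pi)$ is the fraction of misclassified demonstrations. For $K$ iterations and confidence parameter $\delta\in(0,1)$, let
$$\epsilon(n)=\frac4n\Big(2h\log(2n+1)+\log\frac{24K}\delta\Big),\qquad\epsilon_{RL}=\epsilon(N),\qquad\epsilon_E=\epsilon(N_E).$$

The output is chosen through *duels* between $\pi_k$ and $\pi_0$. A duel picks one of the two policies uniformly and runs a trial with it from $\eta$. If they agree on all visited states, the duel is a tie. Otherwise the chosen policy wins on success and loses on failure. Duels are the only use of samples from $\eta$, which DPID does not require.

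> **Algorithm 1** Annealed DPID
>
> 1. **Input:** $\Pi$, demonstrations, $N$, $\delta$, and $K\ge K_0:=\lceil\log_2(2N_EN)\rceil$.
> 2. **Initialize:** $\pi_0\in\arg\min_\Pi\widehat{\mathcal L}^E$ and $s_0=0$.
> 3. **For** $k=0,\dots,K-1$: draw $N$ RL examples using $\pi_k$, set $\alpha_k=2^{-k}N_EQ_{\max}$, and compute
> $$\pi_{k+1}\in\arg\min_{\pi\in\Pi}\ \widehat{\mathcal L}^{RL}_k(\pi)+\alpha_k\widehat{\mathcal L}^E(\pi).$$
> 4. **For** $k=1,\dots,K$: run $N$ duels, let $\hat w_k,\hat l_k$ be the fractions won and lost by $\pi_k$, and set
> $$s_k=\hat w_k-\hat l_k-\sqrt{2\epsilon_{RL}(\hat w_k+\hat l_k)}-\epsilon_{RL}.$$
> 5. **Return** the policy $\hat\pi\in\{\pi_0,\dots,\pi_K\}$ with the largest score $s_k$.

Each update is one weighted classification problem, as in DPID. The last step applies the principle of high-confidence policy improvement [Thomas et al., 2015]. The algorithm needs no knowledge of the expert's quality or of any coverage coefficient.

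## 4 Finite Sample Analysis

The first assumption is implied by that of Chemali and Lazaric [2015].

**Assumption 1.** For all policies $\pi$ and all $s,t\ge0$, we have $\eta(P^*)^s(P^\pi)^t\le C(s,t)\rho$, with $C_{\eta,\rho}=(1-\gamma)^2\sum_{s,t}\gamma^{s+t}C(s,t)<\infty$. Moreover, $\sum_t\gamma^t\eta(P^\xi)^t\le C^E\mu$.

The second concerns only policies in $\Pi$, but asks for coverage after every transition.

**Assumption 2.** We have $\rho\le C_\mu\mu$. For every $\pi\in\Pi$, and for $\nu=\eta$ and every $\nu=p(\cdot|x,a)$,
$$\sum_{t\ge0}\gamma^t\nu(P^\pi)^t\le\Gamma\rho.$$

Necessarily $C_\mu\ge1$ and $\Gamma\ge1/(1-\gamma)$. If $\eta\le C\rho$ and the classical condition $p(\cdot|x,a)\le C\rho$ holds [Munos, 2003], we can take $C_{\eta,\rho}=C$ and $\Gamma=C/(1-\gamma)$.

**Definition 2.** The *imitation radius* of $\pi\in\Pi$ is
$$\omega(\pi)=4C_\mu\Big(\frac{\mathcal L^E(\pi)}b+\frac{\epsilon_E}{b^2}\Big).$$

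The analysis rests on the following perturbation bound.

**Lemma 1.** *Under Assumption 2, for all $\pi,\pi',\pi''\in\Pi$, we have $\mathrm{Loss}(\pi)\le\Gamma G(\pi)$ and $0\le Q^*-Q^\pi\le\Gamma G(\pi)$. Furthermore,*
$$G(\pi'')-G(\pi)\le\mathcal L^{RL}_{\pi'}(\pi'')-\mathcal L^{RL}_{\pi'}(\pi)+\Gamma\,G(\pi')\,\rho(\pi''\ne\pi).$$

Thus using $Q^{\pi'}$ in place of $Q^*$ costs a product of two errors. This is in the spirit of the view of policy iteration as Newton's method [Puterman and Brumelle, 1979] and of the second-order bound of Kakade and Langford [2002]. It leads to a bound for one iteration.

**Theorem 1.** *Let Assumption 2 hold and put $\beta_k=b\alpha_k/(2C_\mu)$. With probability at least $1-\delta$, for all $k<K$ and $\pi\in\Pi$, writing $d=\rho(\pi_{k+1}\ne\pi)$,*
$$G(\pi_{k+1})+\big(\beta_k-\Gamma G(\pi_k)\big)d\le G(\pi)+\beta_k\,\omega(\pi)+2Q_{\max}\big(\sqrt{2\epsilon_{RL}d}+\epsilon_{RL}\big).$$

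**Remark (the schedule).** The penalty cancels the error inherited from $\pi_k$ when $\beta_k$ exceeds $\Gamma G(\pi_k)$, and it introduces a bias $\beta_k\omega$. When $\Gamma\omega$ is small, half the weight is enough to cancel that bias at the next iteration.

We can now state the main result.

**Theorem 2.** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies both of the following.*

*(i) Under Assumption 2, for every $\pi\in\Pi$ with $\Gamma\omega(\pi)\le1/12$,*
$$\mathrm{Loss}(\hat\pi)\le6\,\Gamma\,G(\pi)+66\,\Gamma Q_{\max}\min\Big\{\omega(\pi),\sqrt{\omega(\pi)\,\epsilon_{RL}}\Big\}.$$

*(ii) Under Assumption 1 with $b=1$, for every expert, $\mathrm{Loss}(\hat\pi)\le\min\{U_E,U_{RL}\}$, where*
$$U_E=\mathrm{Loss}(\xi)+2Q_{\max}C^E\Big(\sqrt{\inf\nolimits_\Pi\mathcal L^E}+2\sqrt{\epsilon_E}\Big)^2,$$
$$U_{RL}=2\gamma^{K-K_0}Q_{\max}+\frac{C_{\eta,\rho}}{(1-\gamma)^2}\big(d_{\mathcal G}+22Q_{\max}\sqrt{\epsilon_{RL}}\big).$$

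**Remark (comparison with DPID).** The terms in (ii) are the classical guarantees of imitation and of DPI. DPID reaches them with $\alpha=\infty$ and $\alpha=0$ respectively, whereas here one run attains both.

The main improvement is (i). Suppose that $\pi^*\in\Pi$, $\mu=\rho$, $b=1$, and that $\eta$ and all transitions have densities at most $C$ w.r.t. $\rho$. Let $\kappa=\mathcal L^E(\pi^*)$. If $\kappa+\epsilon_E\le(1-\gamma)/(48C)$, then
$$\mathrm{Loss}(\hat\pi)=\tilde O\bigg(\frac{C\,Q_{\max}}{1-\gamma}\sqrt{\Big(\kappa+\frac h{N_E}\Big)\frac hN}\bigg).$$
Relative to the policy iteration terms of the DPID bound, there are four gains:

- The greedy error and the bias proportional to $\alpha$ disappear. The loss tends to zero with $N$ for a fixed suboptimal expert and a fixed set of demonstrations.
- The two sample sizes multiply, whereas DPID adds their estimation errors.
- The propagation factor is $(1-\gamma)^{-1}$ instead of $(1-\gamma)^{-2}$, and the output is still a stationary policy in $\Pi$.
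- The required number of iterations $K_0$ has no factor $1/(1-\gamma)$.

**Remark (constant weights can fail).** The gap is not only in the analysis. Take $\gamma=1/2$, states $1,2,3$, and an absorbing state with zero reward, where all policies agree. Let $\eta=\mu=\rho$ give masses $1/2$, $1/16$ and $\kappa=10^{-3}$ to states $1,2,3$.

In state 1, action 0 pays $1/4$, while action 1 pays nothing and leads to state 2. Action $a$ pays $a$ in state 2 and $a/16$ in state 3. All other transitions lead to the absorbing state. Let $\Pi$ consist of $\pi^*=(1,1,1)$, $\xi=(1,1,0)$ and $\bar\pi=(0,0,0)$.

Start DPID at $\bar\pi$ with exact losses. If $\alpha\le1/16$, the joint loss of $\bar\pi$ is $(1+\kappa+9\alpha)/16<1/8$ and the other two are at least $1/8$, so DPID never moves. If $\alpha>1/16$, the joint loss of $\pi^*$ always exceeds that of $\xi$ by $\kappa(\alpha-1/16)$. Every constant $\alpha$ therefore leaves a loss of at least $\kappa/16$. Assumption 2 holds with $\Gamma=16$, so for large $N_E$ the bound in Theorem 2(i) tends to zero with $N$.

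## 5 Inaccurate Experts and Lower Bounds

When $\Gamma\omega$ is large, we replace the one-step update by a lookahead. As in the block method of Li [2026], several decisions are optimized jointly by importance sampling. As in limited discrepancy search [Harvey and Ginsberg, 1995], depth is measured by the number of departures from a reference policy.

Let $\pi_0$ be the cloned policy of Algorithm 1, fix integers $m,H\ge1$, and put $q=(1-\gamma)/2$. At iteration $k$, collect $N$ rollouts of length $H$ from $\rho$. In a first phase, each rollout departs from $\pi_0$ with probability $q$ at every step. After its $m$-th departure it follows $\pi_k$. Let $W_t(\pi)$ be the product, over the first-phase steps $s\le t$, of $\mathbb I\{a_s=\pi(x_s)\}$ divided by the probability with which $a_s$ was chosen. Choose $\pi_{k+1}\in\Pi$ to maximize the sample mean of
$$\sum_{t<H}\gamma^tW_t(\pi)\,r(x_t,a_t).$$

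**Theorem 3.** *Let Assumption 2 hold, let $\pi\in\Pi$, and suppose that $m\ge1+\lceil2\Gamma\omega(\pi)\rceil\lceil\log_2(2\Gamma)\rceil$. With probability at least $1-\delta$,*
$$\mathrm{Loss}(\pi_K)\le\Gamma\big(2\|V^*-V^\pi\|_{1,\rho}+4\zeta+2^{1-K}Q_{\max}\big),$$
*where*
$$\zeta=10\,Q_{\max}\,q^{-m}\sqrt{\frac{h\log(NH+1)+\log(4K/\delta)}N}+\gamma^HQ_{\max}.$$

If $\pi^*\in\Pi$ and $m$ is of the order required, loss $\varepsilon$ therefore takes
$$\exp\!\big(O\big((1+\Gamma\omega(\pi^*))\log^2(2\Gamma)\big)\big)\cdot\tilde O\big(hQ_{\max}^2/\varepsilon^2\big)$$
rollouts. This guarantee is statistical, since the update is no longer a classification problem.

For the lower bounds, fix $\gamma\in[1/2,1)$, positive integers $h,N_E,n$, and $\kappa\ge0$. Set
$$\Gamma=\frac4{1-\gamma},\qquad w=\max\Big\{\kappa,\frac h{32N_E}\Big\},$$
and assume $w\le1/2$. Call a finite problem *admissible* if $\mu=\rho$, $b=1$, $\mathrm{VC}(\Pi)=h$, and $\Pi$ contains an optimal policy with $\mathcal L^E\le\kappa$.

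**Theorem 4.** *Consider any randomized learner that uses $N_E$ demonstrations and $n$ adaptively controlled rollouts, and returns a deterministic policy, not necessarily in $\Pi$.*

*(i) If $\Gamma w\le1$, there is an admissible problem satisfying Assumption 2 on which the expected loss is at least*
$$\frac{\Gamma Q_{\max}}{1800}\min\Big\{w,\sqrt{\frac{wh}n}\Big\}.$$
*This holds even if the learner chooses its start states freely.*

*(ii) Let $L=\lfloor\min\{h/4,\Gamma w/40\}\rfloor$. If $n+1\le(4/3)^L/16$, there is an admissible problem satisfying Assumption 2 on which the expected loss is at least $Q_{\max}/8$.*

*(iii) Let $L=\lfloor\min\{h/4,\Gamma/32\}\rfloor$. If $n+1\le(4/3)^L/16$, there is an admissible problem satisfying Assumption 1, with $C_{\eta,\rho}\le5L$ and $C^E\le5L/(1-\gamma)$, on which the expected loss is at least $wQ_{\max}/8$.*

**Remark (tightness).** On admissible problems $\omega(\pi^*)=\tilde O(w)$, and Algorithm 1 with $K=K_0$ uses $2K_0N$ rollouts. Part (i) thus matches Theorem 2(i) up to logarithms, jointly in $\Gamma,\kappa,h,N_E$ and $n$.

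Part (ii) shows that the accuracy requirement cannot be relaxed by more than polylogarithmic factors while keeping a polynomial guarantee. It also shows that the exponent in Theorem 3 is tight up to logarithms when $h\ge\Gamma w$.

Part (iii) shows that Assumption 1 cannot replace Assumption 2 in Theorem 2(i), however accurate the expert is.

Parts (ii) and (iii) use rollouts as defined in Sect. 2 and do not cover learners that restart from visited states. Also, since $\Gamma=4/(1-\gamma)$ in Theorem 4, we do not claim optimal dependence on the density bound $C$ at fixed $\gamma$.

## 6 Conclusion

Under uniform coverage, a fixed set of demonstrations from a sufficiently accurate expert replaces closure of $\Pi$ under greedy improvement. Halving the expert weight then gives the minimax rate, up to logarithms, with logarithmically many classification problems. For less accurate experts and rich policy spaces, the cost without restarts from visited states grows exponentially with $\Gamma(\kappa+h/N_E)$. The logarithmic factors in this exponent, and the best dependence on $C$ at fixed $\gamma$, remain open.

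## A Proofs

We use the Vapnik–Chervonenkis relative deviation inequalities [Boucheron et al., 2005, Thm. 5.1]. For a family of sets with growth function $S$ and $n$ i.i.d. samples, with probability at least $1-\delta'$, the probability $P$ and frequency $\hat P$ of every set satisfy
$$|P-\hat P|\le\sqrt{\epsilon\max\{P,\hat P\}}\qquad\text{for any }\epsilon\ge\frac4n\Big(\log S(2n)+\log\frac8{\delta'}\Big).$$
For either ordering $(u,v)$ of $(P,\hat P)$, solving this inequality gives
$$v-\sqrt{\epsilon v}\le u\le v+\sqrt{\epsilon v}+\epsilon,\qquad u\le2v+\epsilon.\tag{2}$$

For $\pi,\pi'\in\Pi$, let $A_{\pi',\pi}=\{(x,y):\pi'(x)\ne y=\pi(x)\}$. By Sauer's lemma, this family has $S(2n)\le(2n+1)^{2h}$. We apply (2) to it for the demonstrations and for each of the $K$ batches of RL examples. We also apply (2) to the events "win" and "loss" in each of the $K$ batches of duels. Each application is conditional on the past and uses $\delta'=\delta/(3K)$. All hold together with probability at least $1-\delta$, and we work on this event through the proof of Theorem 2.

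**Lemma 2.** *For each batch of $n$ labelled examples, let $\mathrm{err}$ and $\widehat{\mathrm{err}}$ be the true and empirical misclassification rates. If $\pi,\pi'\in\Pi$ disagree with probability $d$, then*
$$\mathrm{err}(\pi')-\mathrm{err}(\pi)\le\widehat{\mathrm{err}}(\pi')-\widehat{\mathrm{err}}(\pi)+\sqrt{2\epsilon(n)d}+\epsilon(n).\tag{3}$$
*If $\rho\le C_\mu\mu$, then also*
$$\widehat{\mathcal L}^E(\pi')-\widehat{\mathcal L}^E(\pi)\ge\frac b{2C_\mu}\big(\rho(\pi'\ne\pi)-\omega(\pi)\big).\tag{4}$$
*In particular, $\rho(\pi_0\ne\pi)\le\omega(\pi)$.*

*Proof.* The left side of (3) is $P(A_{\pi',\pi})-P(A_{\pi,\pi'})$, and these two probabilities sum to $d$. Apply (2) to both, with $v=P$, and use $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$.

For (4), let $d=\mu(\pi'\ne\pi)$ and $\kappa=\mathcal L^E(\pi)$. At a state where the policies disagree, the difference of conditional errors is at least $b$ if $\pi=\xi$, and at least $-1$ otherwise. Hence $\mathrm{err}(\pi')-\mathrm{err}(\pi)\ge bd-2\kappa$. By (3) and $\sqrt{2\epsilon_Ed}\le bd/2+\epsilon_E/b$, the empirical difference is at least
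$$\frac{bd}2-2\kappa-\frac{2\epsilon_E}b=\frac b{2C_\mu}\big(C_\mu d-\omega(\pi)\big).$$
This gives (4). The last claim follows because $\pi_0$ minimizes $\widehat{\mathcal L}^E$. ∎

**Lemma 3.** *Let $q_k$ be the probability that a duel of $\pi_k$ is not a tie. Then $\mathrm{Loss}(\hat\pi)\le\mathrm{Loss}(\pi_0)$ and, for $1\le k\le K$,*
$$\mathrm{Loss}(\hat\pi)\le\mathrm{Loss}(\pi_k)+8Q_{\max}\big(\sqrt{\epsilon_{RL}q_k}+\epsilon_{RL}\big).$$
*Under Assumption 2, $q_k\le\Gamma\rho(\pi_k\ne\pi_0)$.*

*Proof.* Write $\epsilon=\epsilon_{RL}$, and let $w_k,l_k$ be the probabilities of winning and losing. Restricted to ties, the trajectory has the same law under both policies. Ties therefore cancel in the difference of returns, and
$$w_k-l_k=\frac{\mathrm{Loss}(\pi_0)-\mathrm{Loss}(\pi_k)}{2Q_{\max}}.$$
For the same reason, $q_k$ equals the probability that a trial of $\pi_0$ visits $\{\pi_k\ne\pi_0\}$. This is at most $\sum_t\gamma^t\eta(P^{\pi_0})^t(\pi_k\ne\pi_0)$, which proves the last claim.

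Inequality (2) with $v=\hat P$ gives $s_k\le w_k-l_k$. With $v=P$ it gives
$$\hat w_k-\hat l_k\ge w_k-l_k-\sqrt{2\epsilon q_k}-\epsilon,\qquad\hat w_k+\hat l_k\le2q_k+2\epsilon.$$
Thus $s_k\ge w_k-l_k-4\sqrt{\epsilon q_k}-4\epsilon$. The selected score is at least $s_k$ and at least $s_0=0$, which proves both bounds. ∎

*Proof of Lemma 1.* Let $g_\pi(x)=V^*(x)-Q^*(x,\pi(x))\ge0$, so that $G(\pi)=\int g_\pi\,d\rho$. Since $V^*-V^\pi=g_\pi+\gamma P^\pi(V^*-V^\pi)$,
$$V^*-V^\pi=\sum_{t\ge0}\gamma^t(P^\pi)^tg_\pi.$$
Integrating against $\eta$ and against $\gamma p(\cdot|x,a)$ gives the first two claims. With $D=Q^*-Q^{\pi'}$,
$$G(\pi'')-G(\pi)=\mathcal L^{RL}_{\pi'}(\pi'')-\mathcal L^{RL}_{\pi'}(\pi)+\int\big[D(x,\pi(x))-D(x,\pi''(x))\big]\rho(dx).$$
The integrand vanishes where $\pi=\pi''$ and is at most $\Gamma G(\pi')$ elsewhere. ∎

*Proof of Theorem 1.* By the definition of $\pi_{k+1}$ and (4),
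$$\widehat{\mathcal L}^{RL}_k(\pi_{k+1})-\widehat{\mathcal L}^{RL}_k(\pi)\le-\beta_k\big(d-\omega(\pi)\big).$$
By (1), differences of $\mathcal L^{RL}_{\pi_k}$ equal $2Q_{\max}$ times differences of misclassification rates on RL examples. So (3) gives
$$\mathcal L^{RL}_{\pi_k}(\pi_{k+1})-\mathcal L^{RL}_{\pi_k}(\pi)\le-\beta_k\big(d-\omega(\pi)\big)+2Q_{\max}\big(\sqrt{2\epsilon_{RL}d}+\epsilon_{RL}\big).$$
Now apply Lemma 1 with $\pi'=\pi_k$ and $\pi''=\pi_{k+1}$. ∎

*Proof of Theorem 2.* Rescale so that $Q_{\max}=1$, and write $\epsilon=\epsilon_{RL}$ and $G_k=G(\pi_k)$.

*Part (i).* Write $\omega=\omega(\pi)$ and $G=G(\pi)$. Lemma 2 and $|Q^*|\le1$ give $G_0\le G+2\omega$. By Lemmas 1 and 3, $\mathrm{Loss}(\hat\pi)\le\Gamma(G+2\omega)$. This proves the claim if $\epsilon\ge\omega$ or $G\ge\omega$.

Assume now that $\epsilon,G<\omega$, and set
$$\beta_*=\max\Big\{\frac{G+2\epsilon}\omega,\sqrt{\frac{8\epsilon}\omega}\Big\}\le3.$$
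Since $\omega\ge4C_\mu/(bN_E)$ and $\omega\le1/12$, we have $\beta_0=bN_E/(2C_\mu)\ge2/\omega\ge24$. Also, $\beta_{K-1}\le2^{-K}N_E<1/N\le\epsilon\le\beta_*$. Hence there is $j\le K-2$ with $\beta_*\le\beta_j<2\beta_*$.

We show by induction that $\Gamma G_k\le\beta_k/2$ for all $k\le j+1$. For $k=0$, we have $\Gamma G_0\le3\Gamma\omega\le1/4$. Suppose the claim holds for some $k\le j$, and let $d=\rho(\pi_{k+1}\ne\pi)$. Theorem 1 and $2\sqrt{2\epsilon d}\le\beta_kd/4+8\epsilon/\beta_k$ give
$$G_{k+1}+\frac{\beta_k}4d\le(G+2\epsilon)+\beta_k\omega+\frac{8\epsilon}{\beta_k}\le3\beta_k\omega,\tag{5}$$
where the last step uses $\beta_k\ge\beta_*$. Thus $\Gamma G_{k+1}\le\beta_k/4=\beta_{k+1}/2$, completing the induction.

At $k=j$, inequality (5) yields
$$G_{j+1}\le6\omega\beta_*\le6G+12\epsilon+6\sqrt{8\omega\epsilon},\qquad\rho(\pi_{j+1}\ne\pi)\le12\omega.$$
Therefore $\rho(\pi_{j+1}\ne\pi_0)\le13\omega$ and $q_{j+1}\le13\Gamma\omega$. By Lemmas 1 and 3 and $\Gamma\ge1$,
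$$\mathrm{Loss}(\hat\pi)\le\Gamma G_{j+1}+8\sqrt{13\Gamma\omega\epsilon}+8\epsilon\le\Gamma\big(6G+20\epsilon+46\sqrt{\omega\epsilon}\big).$$
The claim follows from $\epsilon\le\sqrt{\omega\epsilon}\le\omega$.

*Part (ii).* Let $\pi\in\Pi$, $\kappa=\mathcal L^E(\pi)$ and $u=\mathcal L^E(\pi_0)-\kappa$. If $u>0$, then (3) gives
$$u\le\sqrt{2\epsilon_E(u+2\kappa)}+\epsilon_E\le u/2+2\sqrt{\epsilon_E\kappa}+2\epsilon_E.$$
So in all cases $\mathcal L^E(\pi_0)\le(\sqrt\kappa+2\sqrt{\epsilon_E})^2$. Moreover,
$$V^\xi-V^{\pi_0}=\sum_t\gamma^t(P^\xi)^t\big[Q^{\pi_0}(\cdot,\xi(\cdot))-V^{\pi_0}\big]\le2\sum_t\gamma^t(P^\xi)^t\,\mathbb I\{\pi_0\ne\xi\}.$$
Integrating against $\eta$ and using Lemma 3 gives $U_E$.

For $U_{RL}$ we may assume $\epsilon\le1$, since the loss never exceeds 2. For $k\ge K_0$ we have $\alpha_k\le\epsilon$, so (1) and (3) give
$$\mathcal L^{RL}_{\pi_k}(\pi_{k+1})\le d_{\mathcal G}+\alpha_k+2\sqrt{2\epsilon}+2\epsilon\le d_{\mathcal G}+6\sqrt\epsilon.$$
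Let $\ell_k$ be the integrand of $\mathcal L^{RL}_{\pi_k}(\pi_{k+1})$. Every sequence of policies satisfies [Lazaric et al., 2010, Sect. 4.2]
$$V^*-V^{\pi_{k+1}}\le\gamma P^*(V^*-V^{\pi_k})+(I-\gamma P^{\pi_{k+1}})^{-1}\ell_k.$$
Unrolling from $K_0$ and applying Assumption 1,
$$\mathrm{Loss}(\pi_K)\le2\gamma^{K-K_0}+\frac{C_{\eta,\rho}}{(1-\gamma)^2}\big(d_{\mathcal G}+6\sqrt\epsilon\big).$$
Lemma 3 adds at most $16\sqrt\epsilon$, and $C_{\eta,\rho}\ge1$. ∎

*Proof of Theorem 3.* For $\pi'\in\Pi$, consider the strategy that follows $\pi'$ up to and including its $m$-th departure from $\pi_0$, and then follows $\pi_k$. Let $F_k(\pi')$ be its expected return from $\rho$.

The statistic of one rollout is an unbiased estimate of this return truncated at $H$. Since $W_t\le q^{-m}(1-q)^{-t-1}$ and $1-q-\gamma=q$, its absolute value is at most $2Q_{\max}q^{-m}$. On $N$ rollouts, $\Pi$ induces at most $(NH+1)^h$ vectors of statistics. Symmetrization, Massart's lemma and McDiarmid's inequality then show that, with probability at least $1-\delta/(2K)$, the sample mean is within $\zeta$ of $F_k(\pi')$ for all $\pi'$. With probability at least $1-\delta$, this holds for every $k$ and, by Lemma 2, $\rho(\pi_0\ne\pi)\le\omega(\pi)$.

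Run $\pi$ from $\rho$. Let $\tau_i$ be the time of its $i$-th departure from $\pi_0$, with $\gamma^\infty=0$, and put $\ell=\lceil2\Gamma\omega(\pi)\rceil$. Conditionally on the history up to a finite $\tau_i$, Assumption 2 gives
$$\ell\,\mathbb E\big[\gamma^{\tau_{i+\ell}-\tau_i}\big]\le\mathbb E\sum_{j\ge1}\gamma^{\tau_{i+j}-\tau_i}\le\Gamma\omega(\pi)\le\ell/2.$$
Iterating, as in Khas'minskii's lemma, gives $\mathbb E\gamma^{\tau_m}\le1/(2\Gamma)$. Since $Q^\pi\le Q^*$, Lemma 1 yields
$$F_k(\pi)=\int V^\pi d\rho-\mathbb E\big[\gamma^{\tau_m}(Q^\pi-Q^{\pi_k})(x_{\tau_m},a_{\tau_m})\big]\ge\int V^\pi d\rho-\tfrac12G(\pi_k).$$
The strategy defining $F_k(\pi_{k+1})$ begins with the action of $\pi_{k+1}$, so $F_k(\pi_{k+1})\le\int V^*d\rho-G(\pi_{k+1})$. As $F_k(\pi_{k+1})\ge F_k(\pi)-2\zeta$,
$$G(\pi_{k+1})\le\|V^*-V^\pi\|_{1,\rho}+2\zeta+\tfrac12G(\pi_k).$$
Unroll this recursion from $G(\pi_0)\le2Q_{\max}$ and apply Lemma 1. ∎

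*Proof of Theorem 4.* Both constructions have a hidden parameter $\theta$, an optimal policy $\pi_\theta$, and $\Pi=\{\pi_\theta\}_\theta$. All these policies play 0 in absorbing states. If $w=\kappa$, the expert is $\xi\equiv0$. Otherwise it is $\xi=\pi_\theta$. We bound the loss averaged over a random instance, which implies the bound for some instance.

*Part (i).* Let $M=\lceil1/w\rceil$, so that $8\le M\le2/w$ and $1/M\le1-\gamma$. Let $\Delta=\min\{1/2,\sqrt{hM/(96n)}\}$. The states are a pool $[h]\times[M]$ with zero reward and two absorbing states with rewards $\pm R_{\max}$. Draw $\theta$ uniformly from $[M]^h$, and call $(i,\theta_i)$ the special state of group $i$.

In the pool, action 0 leads to a uniform pool state. Action 1 leads to an absorbing state. This is the positive one with probability $(1+\Delta)/2$ from special states and $(1-\Delta)/2$ from the others. The distribution $\eta$ is uniform on the pool. The distribution $\rho$ spreads mass $1/2$ uniformly on the pool and gives $1/4$ to each absorbing state. Assumption 2 holds with $\Gamma=4/(1-\gamma)$.

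Action 1 has value $\pm\gamma\Delta Q_{\max}$, while the value of action 0 is at most $\gamma^2\Delta Q_{\max}$ in absolute value. So the policy $\pi_\theta$ that plays 1 exactly at the special states is optimal. We have $\mathrm{VC}(\Pi)=h$ and $\rho(\pi_\theta=1)=1/(2M)\le w$, so the problem is admissible.

Suppose a policy plays 1 on special states of $\eta$-mass $a_+$ and on other states of $\eta$-mass $a_-$. Its return from $\eta$ is
$$\gamma\Delta Q_{\max}\frac{a_+-a_-}{1-\gamma+\gamma(a_++a_-)}.$$
Say that group $i$ is *solved* if, within it, the output plays 1 exactly at the special state. Let $S$ be the number of solved groups. Then $a_+-a_-\le S/(hM)$, so the return is at most $\gamma\Delta Q_{\max}f(S/(hM))$, where $f(x)=x/(1-\gamma+\gamma x)$. The optimal return is $\gamma\Delta Q_{\max}f(1/M)$. Since $f'\ge1/(4(1-\gamma))$ on $[0,1/M]$,
$$\mathrm{Loss}\ge\frac{\gamma\Delta Q_{\max}}{4M(1-\gamma)}\Big(1-\frac Sh\Big).\tag{6}$$

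We bound $\mathbb ES$ by the usual bandit change of measure. A rollout plays 1 in the pool at most once, so at most $h/4$ groups receive more than $4n/h$ such plays. Fix $i$ and the other coordinates of $\theta$, and abort the learner before it exceeds $4n/h$ plays in group $i$. Let $\mathbb P_j$ be the law of this experiment when $\theta_i=j$. Let $\mathbb P_0$ be its law when group $i$ has no special state and the expert plays 0 throughout that group.

Changing the expert's label at $(i,j)$ to 0 moves $\mathbb P_j$ by at most $1/64$ in total variation. Indeed, either $\xi\equiv0$ already, or this state is demonstrated with probability at most $N_E/(2hM)\le1/64$. After this change, the two experiments differ only in the $n_j$ plays of action 1 at $(i,j)$. Each contributes divergence $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$. By the chain rule and Pinsker's inequality,
$$\|\mathbb P_j-\mathbb P_0\|_{TV}\le\tfrac1{64}+\sqrt{\tfrac32\Delta^2\,\mathbb E_0n_j}.$$
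The events "no abort, and the output plays 1 in group $i$ exactly at $j$" are disjoint, and $\sum_jn_j\le4n/h$. Averaging over $j$ and using Jensen's inequality, group $i$ is solved without an abort with probability at most
$$\frac1M+\frac1{64}+\sqrt{\frac{6\Delta^2n}{hM}}\le\frac18+\frac1{64}+\frac14<\frac12.$$
Hence $\mathbb ES\le3h/4$, and (6) gives expected loss at least $\Gamma Q_{\max}\Delta/(128M)$. Finally, $\Delta/M\ge\frac1{14}\min\{w,\sqrt{wh/n}\}$.

*Part (ii).* We hide a combination lock behind random observations, as in Sekhari et al. [2021]. The idea of cancelling its signal with decoy states is taken from Li [2026]. Here the single distribution $\rho$ also hides the position in the chain, so one decoy segment suffices.

*Construction.* The condition on $n$ forces $L\ge1$. Let $\lambda=1/(8L)$ and note that $1-\gamma\le\lambda$. For a large integer $B$, partition a set of $5LB$ tags uniformly at random into the following hidden classes.

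| Classes | Size of each | Payoff $\phi$ |
|---|---|---|
| Decoy $u_1,\dots,u_L$ | $2B$ | $1/2$ |
| Lock $v_1,\dots,v_L$ | $B$ | $0$ |
| Frozen $f_0$ | $LB$ | $0$ |
| Frozen $f_1$ | $LB$ | $1$ |

An *active* state consists of a site $i\in[h]$ and a tag. There are also two absorbing states, *win* and *lose*. The reward is $R_{\max}$ at *win* and zero elsewhere. Draw $\theta$ uniformly from $\{0,1\}^h$. The *correct* action at site $i$ is $\theta_i$, and $\pi_\theta$ plays it.

From an active state of class $c$, the process exits with probability $\lambda$, whatever the action. It then goes to *win* with probability $\phi(c)$ and to *lose* otherwise. If it does not exit, it moves to a uniform site and a uniform tag of the next class, which is determined as follows.

- A frozen class does not change.
- In any other class, a correct action advances along $u_1\to\dots\to u_L\to v_1\to\dots\to v_L\to f_1$.
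- In any other class, a wrong action leads to $f_1$ with probability $\phi(c)$ and to $f_0$ otherwise.

The distribution $\eta$ is uniform on the states of class $v_1$. The distribution $\rho$ spreads mass $w$ uniformly on the active states and splits the rest equally between the absorbing states.

*Assumptions.* Each non-frozen class is visited at most once and has $\rho$-mass at least $w/(5L)$. Each frozen class is visited at most $8L$ times in expectation and has mass $w/5$. Each absorbing state has mass at least $1/4$. States are uniform within classes. So Assumption 2 holds with $\max\{40L/w,\,4/(1-\gamma)\}=\Gamma$.

Put $\bar\gamma=\gamma(1-\lambda)\ge1-2\lambda$ and $Z=Q_{\max}\gamma\lambda/(1-\bar\gamma)\ge7Q_{\max}/16$. The return of any policy from an active state is $Z\,\mathbb E\phi(c_\sigma)$. Here $(c_t)$ is the class process without exits, and $\sigma$ is independent with $\mathbb P(\sigma\ge t)=\bar\gamma^t$.

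A wrong action in class $c$ has value $Z\phi(c)$. The policy $\pi_\theta$ has value at least $Z\bar\gamma^{2L}\ge Z/2$ in every non-frozen class, and actions are irrelevant elsewhere. So $\pi_\theta$ is greedy for its own value function, hence optimal. It differs from $\xi\equiv0$ on mass at most $w$, and $\mathrm{VC}(\Pi)=h$, so the problem is admissible. The optimal return from $\eta$ is $Z\bar\gamma^L\ge21Q_{\max}/64$.

*Removing the tags.* Append one rollout of the output policy from $\eta$, and let all rollouts continue until absorption. Say that a rollout *opens* if its first $L$ states are active and its first $L$ actions are correct. The appended rollout can win only if it opens. The expected return of the output is therefore at most $Q_{\max}$ times the probability that some rollout opens.

Represent the partition by a uniform bijection from slots in the classes to tags, revealed as needed. The $j$-th active state generated, counting demonstrations, reuses a slot with probability at most $(j-1)/B$. Otherwise its tag is uniform among the unused tags. It can thus be coupled with an independent uniform tag, with failure probability at most $2(j-1)/B$.

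The number of active states is at most $N_E$ plus $n+1$ geometric exit times. These can be drawn in advance and their law does not depend on $B$. Up to an error $o(1)$ as $B\to\infty$, we may therefore assume that all tags are independent and uniform.

*Removing the rewards.* Now sites, tags and exit times carry no information about the classes. Condition on $\theta$, on the earlier data, and on the current rollout up to its exit. A wrong action preserves the mean of $\phi$ and freezes it. So the probability of *win* is the mean of $\phi$ after $s$ correct moves, where $s$ counts the moves before the first wrong action or the exit.

If the rollout does not open, then $s\le L-1$. For a start from $\eta$, this mean is 0. For an active start from $\rho$, it is
$$\frac{\frac12\cdot2(L-s)+s+L}{5L}=\frac25.$$
Consider the null experiment that always uses these two winning probabilities. It agrees with the present experiment until a rollout opens, so the probability that some rollout opens is the same in both.

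*Counting.* The expected number of active demonstrations whose label depends on $\theta$ is at most $h/32$. So with probability at least $7/8$, they reveal at most $h/4$ bits of $\theta$. Condition on such demonstrations.

In the null experiment, the unrevealed bits are uniform and independent of all sites and actions. Draw the first $L$ sites of a given rollout in advance, and let $X$ count the distinct unrevealed sites among them. The rollout opens with probability at most $\mathbb E2^{-X}$. Since $L\le h/4$, each successive site is new and unrevealed with conditional probability at least $1/2$. Hence $\mathbb E2^{-X}\le(3/4)^L$.

Some rollout therefore opens with probability at most $1/8+(n+1)(3/4)^L+o(1)\le3/16+o(1)$. The expected loss is at least $(9/64-o(1))Q_{\max}$, which exceeds $Q_{\max}/8$ for large $B$.

*Part (iii).* Apart from the verification of Assumption 2, the proof of (ii) used only $L\le h/4$, $1-\gamma\le\lambda$ and the condition on $n$. All three still hold. Replace $\eta$ by $w\eta+(1-w)\delta_{lose}$. Rollouts from the new distribution can be simulated with rollouts from the old one, and every loss is multiplied by $w$.

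Under any sequence of policies, the active states now have total probability at most $w$ at each time, and are uniform within classes. Every state distribution is thus at most $5L\rho$, which gives Assumption 1 with the stated constants. ∎

## References

- J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. NIPS, 2003.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- J. Chemali, A. Lazaric. Direct policy iteration with demonstrations. IJCAI, 2015.
- C.-A. Cheng, X. Yan, N. Wagener, B. Boots. Fast policy learning through imitation and reinforcement. UAI, 2018.
- A.-m. Farahmand, D. Precup, A. Barreto, M. Ghavamzadeh. Classification-based approximate policy iteration. *IEEE Transactions on Automatic Control*, 2015.
- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
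- W. Harvey, M. Ginsberg. Limited discrepancy search. IJCAI, 1995.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. COLT, 2025.
- A. Lazaric, M. Ghavamzadeh, R. Munos. Analysis of a classification-based policy iteration algorithm. ICML, 2010.
- G. Li. The sample complexity of policy learning with μ-resets. arXiv:2608.07772, 2026.
- R. Munos. Error bounds for approximate policy iteration. ICML, 2003.
- M. Puterman, S. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 1979.
- A. Rajeswaran et al. Learning complex dexterous manipulation with deep reinforcement learning and demonstrations. RSS, 2018.
- B. Scherrer. Approximate policy iteration schemes: a comparison. ICML, 2014.
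- A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.
- P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. ICML, 2015.
- D. Tiapkin et al. Demonstration-regularized RL. ICLR, 2024.
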